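# How Much Can a Costly Persuader Conceal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much private information a sender can hide in Jiang's (2024) model of costly persuasion. The state, the receiver's action and the outcome of the public experiment are binary, and experiments have a log-likelihood ratio cost. For all positive costs of good and bad news, in every D1 equilibrium, a sender who runs an informative experiment holds odds on the good state below $\Lambda\approx1.283$ times the receiver's. Her concealed evidence also covers less than one third of the log-odds distance from the receiver's belief to his decision threshold. Both constants are best possible. We determine exactly which priors and highest types allow pooling for some costs and some distribution of lower types. The loss of public information can nevertheless be total: for some parameters, private information replaces an almost perfect experiment by no experiment in every D1 equilibrium. The bounds depend on the cost function. Under a small Shannon entropy cost, any two types below the threshold can pool.

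Keywords: Bayesian persuasion, Signaling games, Cost of information

JEL Codes: C72, D82, D83

## 1. Introduction

Whoever designs a public test usually knows something about its likely result. A drug maker has seen laboratory data before it registers a trial, and a founder has used her product before she agrees to a demonstration. The regulator or the investor therefore reads the design of the test as well as its outcome. If confident and doubtful senders choose different designs, he recovers what they know. If they choose the same design, that knowledge stays hidden.

Jiang (2024) shows that the second case can survive the D1 criterion when experiments are costly. In that model, a sender with a noisy private signal about a binary state chooses a two-outcome experiment to influence a binary decision. She pays a log-likelihood ratio cost, with separate positive prices for good and bad news. When good news is expensive enough relative to bad news, single-crossing fails. Types may then pool, and in some equilibria the receiver learns less than he would from an uninformed sender.

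How much can be hidden in this way? One might expect that a large enough gap between the two prices would let any private signal be concealed. We show that the favorable evidence in a pool is bounded by an absolute constant. In every D1 equilibrium of this model, a type with belief $\mu$ who runs an informative experiment induces an interim belief $\beta$ such that

$$
\frac{\mu}{1-\mu}<\Lambda\,\frac{\beta}{1-\beta},\qquad \Lambda\approx1.283 .
$$

The constant does not depend on the prices, the receiver's threshold, or the number and distribution of types. Such a sender is never underestimated by as much as $6.25$ percentage points. A symmetric binary signal that is right nine times out of sixteen is already too precise to be pooled on an informative experiment.

The bound is tighter when the public experiment is powerful, and when the receiver is nearly convinced. In particular, the concealed evidence covers less than one third of the log-odds distance from $\beta$ to the threshold.

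We construct pooling equilibria showing that neither $\Lambda$ nor one third can be lowered. More precisely, we find the exact set of priors and highest types for which some prices support pooling, given a sufficiently pessimistic lowest type.

Two further constructions mark the scope of these bounds. First, the conclusion that the receiver may learn less can be pushed to its extreme. For some parameters, an uninformed sender runs an almost fully revealing experiment, while an informed sender runs none in every D1 equilibrium. Second, the bounds fail for two costs under which conclusive bad news is affordable. When the cost is small and all types lie below the threshold, any signal can be pooled if bad news is free, and any binary signal can be pooled under the Shannon entropy cost.

*1.1. Related literature.* Kamenica and Gentzkow (2011) formulate Bayesian persuasion, and Gentzkow and Kamenica (2014) add a cost of experimenting. Pomatto, Strack and Tamuz (2023) axiomatize the log-likelihood ratio cost. With free experiments, a partially informed sender and a continuous action, Hedlund (2017) finds that D1 equilibria reveal either the sender's type or the state. Kosenko (2023) shows that other pooling equilibria can appear when actions are discrete or experiments are restricted.

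The closest work is Jiang (2024). We take from it the model, the tangency condition in Lemma 2, and the idea of testing a pool against both nearby and large deviations. Its Proposition 5 characterizes pooling at given costs through an implicitly defined cutoff. Its Section 5.2 bounds the highest pooling type by the receiver's threshold. In log odds, that bound allows the whole distance from the pool's belief to the threshold. We reduce it to one third of the distance and to an absolute constant. The same paper notes that D1 may select pairwise pooling under the Shannon cost, and we construct such equilibria.

Chen, Ishida and Suen (2022) describe which types pool under double-crossing preferences, whereas we bound how far the best type in a pool can be from its average. Frankel and Kartik (2026) pose a quantitative question about separation, and compute the share of surplus that it wastes. Our use of state-contingent payoffs follows the cream-skimming argument of Rothschild and Stiglitz (1976).

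Section 2 recalls the model, and Section 3 studies deviations from a pool. Section 4 gives the bounds and the constructions. Section 5 considers more precise signals and other costs. The Appendix contains the proofs.

## 2. The Model

The state is $G$ or $B$. A sender (she) privately observes her type $\theta\in\{1,\dots,N\}$, where $N\ge2$ and every type has positive probability. Type $\theta$ assigns probability $\mu_\theta$ to state $G$. The prior of the receiver (he) is the mean $\mu_0$ of these beliefs. He approves if and only if his final belief is at least $\bar\beta$, and approval is worth $1$ to the sender. As in Jiang (2024),

$$
0<\mu_1<\dots<\mu_N<\bar\beta<1 .
$$

Write $O(\mu)=\mu/(1-\mu)$ for the odds, and let $\mathbf Q(\mu)=O(\mu)/O(\bar\beta)$.

*2.1. Experiments and payoffs.* The sender publicly chooses an experiment $\pi=(p,q)$ with $1\ge p\ge q\ge0$. It yields a good outcome with probability $p$ in state $G$ and $q$ in state $B$, independently of her type, and a bad outcome otherwise. It is *informative* if $p>q$. Experiments with $p=q$ are treated as a single uninformative experiment, which is free. The cost of $\pi$ at belief $\mu$ is

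$$
\mu\,C_g\,\mathrm{KL}(p\|q)+(1-\mu)\,C_b\,\mathrm{KL}(q\|p),
$$

where $C_g,C_b>0$ and $\mathrm{KL}(p\|q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}$.

The informative experiments of finite cost form the set $\Pi^\circ=\{0<q<p<1\}$. We describe them by the likelihood ratios of their outcomes,

$$
r=\frac qp\in(0,1),\qquad u=\frac{1-q}{1-p}\in(1,\infty).
$$

Each pair $(r,u)$ corresponds to one experiment, with $p=(u-1)/(u-r)$. Primed letters refer to an experiment $\pi'$.

After seeing $\pi$ but before its outcome, the receiver holds an interim belief $\beta(\pi)\in[\mu_1,\mu_N]$. He never approves after the bad outcome. At interim belief $\beta$, he approves after the good outcome if and only if $r\le\mathbf Q(\beta)$, and we then call $\pi$ *persuasive at* $\beta$. A persuasive experiment gives the sender

$$
f(\pi,\mu)=\mu\,x(\pi)+(1-\mu)\,y(\pi),
$$

where her payoffs in the two states are

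$$
x(\pi)=p-C_g\mathrm{KL}(p\|q),\qquad y(\pi)=q-C_b\mathrm{KL}(q\|p).
$$

*2.2. Equilibrium and the D1 criterion.* In an equilibrium, each type $\theta$ chooses an optimal experiment $\pi_\theta$, and beliefs follow Bayes' rule where it applies. The equilibrium is *pooling* if all types choose the same informative experiment.

We use D1 in the form adopted by Jiang (2024). For an off-path experiment $\pi'$, let $D_\theta(\pi')$ be the set of interim beliefs at which type $\theta$ strictly gains by deviating to $\pi'$. Let $D^0_\theta(\pi')$ be the set at which she weakly gains. The receiver must assign probability zero to type $i$ whenever $D_i^0(\pi')\subsetneq D_j(\pi')$ for some $j$.

*2.3. Concealed evidence.* In a given equilibrium, the *concealed evidence* of type $\theta$ is

$$
\kappa_\theta=\ln\frac{O(\mu_\theta)}{O(\beta(\pi_\theta))}.
$$

This is the amount by which the receiver's log odds would rise if he learned her type. It is zero for a type who separates. In a pooling equilibrium, $e^{\kappa_\theta}$ is the likelihood ratio $\mathbb P(\theta|G)/\mathbb P(\theta|B)$ of her signal.

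## 3. Deviations from a Pool

Fix a D1 equilibrium. Say that type $h$ *conceals at* $\pi$ if $\pi=\pi_h$ is informative and $\kappa_h>0$. In this case $h\ge2$. Since she could secure zero by not experimenting, $\pi$ lies in $\Pi^\circ$ and is persuasive at $\beta(\pi)$. Thus

$$
r\le\mathbf Q(\beta(\pi))<\mathbf Q(\mu_h).
$$

*3.1. Separating deviations.* A type can distinguish herself from all lower types by giving up payoff in state $B$ for payoff in state $G$ at a suitable rate. In equilibrium no such trade can be available.

**Lemma 1.** *Let type $h$ conceal at $\pi$, and let $\nu\in(\mu_{h-1},\mu_h)$. No $\pi'\in\Pi^\circ$ with $r'\le\mathbf Q(\mu_h)$ satisfies both $f(\pi',\nu)=f(\pi,\nu)$ and $x(\pi')>x(\pi)$.*

*3.2. Nearby deviations.* Small changes in $\pi$ would produce this trade unless the map $\pi\mapsto(x(\pi),y(\pi))$ were singular there. Singularity leaves one free parameter in the two prices. Let $t=r/u$ and $L=\ln(1/t)$.

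**Lemma 2.** *If some type conceals at $\pi$, there is $w>0$ such that*

$$
\frac1{C_g}=L-w(1-t),\qquad \frac1{C_b}=\frac{1-t}{wt}-L. \tag{1}
$$

*3.3. Large deviations.* Write a deviation as $r'=re^\delta$ and $u'=ue^d$. A positive $\delta$ weakens the good outcome, which a sender can afford if the receiver recognizes her as a high type. A positive $d$ makes the bad outcome more conclusive. Under (1), the effects of these two changes can be separated. Put $s=wt$ and define

$$
X(\delta)=\frac{\delta-s(e^\delta-1)}{1-re^\delta},\qquad Y(\delta)=\frac{e^\delta-1-s\delta e^\delta}{1-re^\delta},
$$

$$
U(d)=\frac{w(e^d-1)-d}{ue^d-1},\qquad V(d)=\frac{wde^d-e^d+1}{ue^d-1}.
$$

**Lemma 3.** *Suppose that $\pi\in\Pi^\circ$ and $w>0$ satisfy (1). Then*

$$
x(\pi)=C_g\Big[\ln u-w\,\frac{u-1}{u}\Big],\qquad y(\pi)=C_b\Big[\frac{u-1}{w}-\ln u\Big]. \tag{2}
$$

*For every $\pi'\in\Pi^\circ$,*

$$
\begin{aligned}
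x(\pi')-x(\pi)&=C_g\,(p'-q')\,[X(\delta)-U(d)],\\
y(\pi')-y(\pi)&=C_b\,\frac uw\,(p'-q')\,[Y(\delta)-V(d)].
\end{aligned}\tag{3}
$$

Here $X$ and $Y$ are the gains from weakening the good outcome, and $U$ and $V$ are the losses from sharpening the bad one. As $d$ grows, $V$ diverges while $U$ stays below $w/u$. The sender can therefore impose any loss on herself in state $B$ at a bounded loss in state $G$. If being recognized is worth more to her than that bounded loss, she leaves the pool.

**Lemma 4.** *Let type $h$ conceal at $\pi$. Then $w<1$, so $x(\pi)$ and $y(\pi)$ are positive. Moreover, for every $\delta>0$ with $re^\delta\le\mathbf Q(\mu_h)$, there is $d>0$ such that*

$$
X(\delta)\le U(d)\quad\text{and}\quad Y(\delta)\ge V(d). \tag{4}
$$

## 4. The Limits of Pooling

*4.1. Upper bounds.* Eliminating the prices from (4) leads to the following condition. For $d>0$, let

$$
m(d)=\frac{d}{e^d-1},\qquad M(d)=\frac{de^d}{e^d-1}.
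$$

Call a pair $(z,\delta)\in[0,1)\times(0,\infty)$ *admissible* if, for some $d>0$,

$$
\begin{gathered}
\delta+(1-z)m(d)<1-ze^{-\delta},\\
\big[\delta+(1-z)m(d)\big]\big[z\delta+(1-z)M(d)\big]<e^\delta\big(1-ze^{-\delta}\big)^2 .
\end{gathered}\tag{5}
$$

Let $\bar\kappa(z)$ be the supremum of all $\delta$ for which $(z,\delta)$ is admissible. Define $\Lambda=e^{\kappa^\star}$, where

$$
\kappa^\star=\bar\kappa(0)=\sup\big\{\delta:\ \delta+m(d)<1\ \text{ and }\ (\delta+m(d))M(d)<e^\delta\ \text{ for some }d>0\big\}.
$$

We prove that $0.249<\kappa^\star\le1/4$. Numerically, $\kappa^\star\approx0.2492$ and $\Lambda\approx1.283$.

**Proposition 5.** *Let $C_g,C_b>0$. Suppose that, in a D1 equilibrium, type $\theta$ chooses an informative experiment $(p,q)$ and induces the interim belief $\beta$. Then:*

*(i)* $\ \kappa_\theta<\kappa^\star\,\dfrac{1-p}{1-q}$;

*(ii)* $\ \kappa_\theta<\dfrac13\ln\dfrac{O(\bar\beta)}{O(\beta)}$;

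*(iii)* $\ \kappa_\theta<\bar\kappa(\mathbf Q(\mu_\theta))$.

The proposition covers partial as well as full pooling. Its proof uses D1 only to exclude types for whom a deviation is equilibrium dominated, so it also holds under the intuitive criterion of Cho and Kreps (1987).

By part (i), a pool that runs a powerful test hides almost no favorable evidence. For a trial with power $p=0.8$ and size $q=0.05$, the sender's odds exceed the receiver's by less than $5.5$ percent. The next bounds hold whichever informative experiment is run.

**Corollary 6.** *In a D1 equilibrium, $\mu_\theta-\beta(\pi_\theta)<1/16$ whenever $\pi_\theta$ is informative. A D1 pooling equilibrium exists only if $\mathbb P(\theta|G)<\Lambda\,\mathbb P(\theta|B)$ for all $\theta$. In particular, none exists if the private signal is binary and symmetric with accuracy at least $9/16$.*

*4.2. Pooling equilibria near the bounds.* Part (iii) of Proposition 5 has a converse.

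**Proposition 7.** *Let $0<\mu_0<\mu^+<\bar\beta$, and suppose that*

$$
\ln\frac{O(\mu^+)}{O(\mu_0)}<\bar\kappa(\mathbf Q(\mu^+)). \tag{6}
$$

*Then there are $C_g,C_b>0$ and $\mu^-\in(0,\mu_0)$ such that a D1 pooling equilibrium exists for every type distribution with mean $\mu_0$, $\mu_1\le\mu^-$ and $\mu_N\le\mu^+$.*

Hence (6) is necessary and sufficient for a prior $\mu_0$ and a highest type $\mu^+$ to allow pooling at some prices and some type distribution. Since $\mu_1$ may be arbitrarily small, only favorable evidence is bounded. The behavior of $\bar\kappa$ at the two ends of its domain shows that both constants are exact.

**Corollary 8.** *Fix $\bar\beta$. Over all positive prices, all type distributions and all D1 pooling equilibria,*

$$
\sup\,\kappa_N=\kappa^\star,\qquad \sup\,\frac{\kappa_N}{\ln\big(O(\bar\beta)/O(\mu_0)\big)}=\frac13 .
$$

The first supremum is approached with priors far below the threshold, and the second with priors close to it.

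*4.3. Implications for what the receiver learns.* Let $\pi^{si}(\mu)$ be the sender's optimal experiment when both players hold the belief $\mu$. Jiang (2024, Proposition 9) shows that some pooling equilibria are less informative than $\pi^{si}(\mu_0)$. Proposition 6 of that paper gives conditions for an equilibrium without experimentation, and shows that this outcome is unique when no type would experiment under symmetric information. It can also be unique when the benchmark experiment is almost perfect.

**Proposition 9.** *For every $\bar\beta$ and every $\varepsilon\in(0,1)$, there are $C_g,C_b>0$ and a distribution of two types such that:*

*(i) the low type has probability less than $\varepsilon$;*

*(ii) both $\pi^{si}(\mu_0)$ and $\pi^{si}(\mu_2)$ have $p>1-\varepsilon$ and $q<\varepsilon$;*

*(iii) a D1 equilibrium exists, and in every D1 equilibrium both types choose the uninformative experiment.*

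In this example the prior is far below the threshold, and every persuasive experiment has a negative payoff in state $G$. Lemma 4 then rules out pooling. The high type cannot separate either, because anything that she is willing to run is worth more to the low type.

## 5. Discussions

*5.1. Types above the threshold.* Proposition 5 remains true if we assume only that $\mu_1<\bar\beta$, provided that the interim belief in its statement satisfies $\beta<\bar\beta$. The new feature is that the receiver may approve after both outcomes of a deviation $\pi'$. He does so at the beliefs $\beta'$ with $\mathbf Q(\beta')\ge u'$.

Take $\pi'$ as in Lemma 1. A type below $h$ can weakly gain from it only at these beliefs. Type $h$ strictly gains whenever $\mathbf Q(\beta')\ge r'$. Her set is strictly larger, since it contains the belief with $\mathbf Q(\beta')=\max\{r',\mathbf Q(\mu_1)\}<1$. If $\pi'$ is off the path, D1 therefore gives $\beta(\pi')\ge\mu_h$. If it is on the path, either both outcomes are approved or no lower type chooses it. In each case $h$ would deviate, so Lemma 1 holds.

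The remaining arguments apply to every $\delta>0$ with $re^\delta\le\mathbf Q(\mu_h)$ and $re^\delta<1$. The proof of part (ii) then gives $\mathbf Q(\mu_h)<r^{2/3}<1$, and all three bounds follow.

*5.2. Other costs of experiments.* Our argument relies on conclusive bad news being infinitely expensive in state $B$. We consider two costs under which it is not. The first sets $C_b=0$. The second is the Shannon cost, which is $C>0$ times the mutual information between the state and the outcome at the sender's belief.

**Proposition 10.** *Fix $\bar\beta$ and a type distribution with $\mu_N<\bar\beta$.*

*(i) If $C_b=0$, a D1 pooling equilibrium exists for all sufficiently small $C_g>0$.*

*(ii) Let $N=2$. Under the Shannon cost, for all sufficiently small $C>0$, there is a D1 pooling equilibrium whose experiment is strictly Blackwell less informative than $\pi^{si}(\mu_0)$.*

Concealed evidence is thus unbounded under both costs. Its supremum is at most $1/4$ over all models with $C_b>0$, and is infinite at $C_b=0$.

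## 6. Conclusions

In binary persuasion with a log-likelihood ratio cost and positive prices, the failure of single-crossing permits only a small departure from separation. A sender who experiments reveals her favorable private evidence up to a likelihood ratio of about $1.283$, and no smaller constant works. Private information can still do great harm, because it can stop experimentation altogether.

The bounds also help to distinguish between costs of information. Within this binary setting, a sender who is much more optimistic than her pool, yet runs the same informative test, is inconsistent with D1 under every pair of positive log-likelihood ratio prices. She is consistent with the Shannon cost.

## Appendix A. Auxiliary Results and Proofs

### A.1. Auxiliary results

Let $J(v)=v-\ln v$. This function decreases on $(0,1]$ and increases on $[1,\infty)$.

**Lemma A.1.** *On $d>0$, the functions $m$ and $M$ are convex, $m$ falls strictly from $1$ to $0$, and $M$ rises strictly from $1$ to $\infty$. They satisfy*

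$$
J(m)=J(M),\qquad mM<1,\qquad \big(m+\tfrac12\big)\big(M+\tfrac12\big)>\tfrac94 .
$$

*As $d\to0$, $mM=1-d^2/12+o(d^2)$ and $m+M=2+d^2/6+o(d^2)$.*

*Proof.* With $v=d/2$, we have $m=v\coth v-v$, $M=v\coth v+v$ and $mM=(v/\sinh v)^2<1$. These formulas give the expansions. The function $v\coth v$ has second derivative $2(v\coth v-1)/\sinh^2v>0$, and its slope rises from $0$ to $1$. This gives convexity and monotonicity. Since $M-m=d=\ln(M/m)$, we have $J(m)=J(M)$.

The last inequality is a known hyperbolic inequality of Wilker type (see Neuman and Sándor, 2010). The difference between its two sides, multiplied by $\sinh^2v$, equals

$$
v^2+v\sinh v\cosh v-2\sinh^2v=\sum_{n\ge3}\Big(\frac n2-1\Big)\frac{d^{2n}}{(2n)!}>0 .\qquad\blacksquare
$$

Since $m<1$ and $mM<1$, the pair $(z,\delta)$ is admissible for all small $\delta$. Hence $\bar\kappa(z)>0$. The admissible pairs form a relatively open set, so each of them satisfies $\delta<\bar\kappa(z)$.

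For $0\le k\le z<1$ and $\delta>0$, define

$$
X_{k,z}(\delta)=\frac{\delta-k(1-e^{-\delta})}{1-z},\qquad Y_{k,z}(\delta)=\frac{e^\delta-1-k\delta}{1-z}.
$$

These equal $X(\delta)$ and $Y(\delta)$ when $k=se^\delta$ and $z=re^\delta$.

**Lemma A.2.** *We have $X_{k,z}\ge\delta$ and $0<Y_{k,z}\le e^{X_{k,z}}-1$. Moreover, $X_{k,z}$ decreases in $k$, and $Y_{k,z}/X_{k,z}$ increases in $k$.*

*Proof.* Let $n=k/(1-k)$. Then

$$
X_{k,k}=\delta+n(\delta-1+e^{-\delta})\ge\delta,\qquad Y_{k,k}=e^\delta-1+n(e^\delta-1-\delta)>0 .
$$

The tangent to the exponential at $\delta$ gives

$$
e^{X_{k,k}}-1\ge e^\delta-1+n(\delta e^\delta-e^\delta+1)\ge Y_{k,k}.
$$

The last step is the inequality $\int_0^\delta ve^v\,dv\ge\int_0^\delta(e^v-1)\,dv$.

For general $z$, both quantities are multiplied by $c=(1-k)/(1-z)\ge1$. The bounds persist because $c(e^v-1)\le e^{cv}-1$.

Clearly $X_{k,z}$ decreases in $k$. The derivative of $Y_{k,z}/X_{k,z}$ in $k$ has the sign of $(e^\delta-1)(1-e^{-\delta})-\delta^2=4\sinh^2(\delta/2)-\delta^2>0$. ∎

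For $w\in(0,1)$, let

$$
\mathcal R_w=\{(\xi,\zeta):\ \xi<w-m(d)\ \text{ and }\ \zeta>wM(d)-1\ \text{ for some }d>0\}.
$$

**Lemma A.3.** *The set $\mathcal R_w$ is open, and it is preserved by raising $\zeta$. If $P$ lies in its closure and $0\le c<1$, then $cP\in\mathcal R_w$. A pair $(z,\delta)$ is admissible if and only if $(X_{wz,z}(\delta),Y_{wz,z}(\delta))\in\mathcal R_w$ for some $w\in(0,1)$.*

*Proof.* The first sentence is immediate. The set is convex because $m$ and $M$ are convex. Let $d_0$ solve $m(d_0)=w$. Then $wM(d_0)<1$, so any $d$ slightly above $d_0$ shows that the origin lies in $\mathcal R_w$. The second sentence holds for every open convex set containing the origin.

The membership in the last sentence says that, for some $d>0$,

$$
\delta+(1-z)m(d)<w(1-ze^{-\delta}),\qquad z\delta+(1-z)M(d)<\frac{e^\delta}{w}(1-ze^{-\delta}). \tag{A.1}
$$

Some $w\in(0,1)$ satisfies these inequalities exactly when (5) holds. ∎

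For $d>0$, the losses in Lemma 3 can be written as

$$
U=\lambda\,(w-m),\qquad V=\lambda\,(wM-1),\qquad\text{where }\ \lambda(d)=\frac{e^d-1}{ue^d-1}. \tag{A.2}
$$

The function $\lambda$ is increasing, with values in $(0,1/u)$.

The next two lemmas are used in the constructions. The first holds for each cost in this paper, with $f$ denoting the payoff from a persuasive experiment.

**Lemma A.4.** *Let the candidate equilibrium payoffs be $v_\theta\ge0$. Suppose that no $\pi'$ persuasive at $\mu_N$ has both $f(\pi',\mu_1)<v_1$ and $f(\pi',\mu_j)>v_j$ for some $j$. Then attributing every deviation to type 1 satisfies D1.*

*Proof.* Suppose $D_j(\pi')$ is nonempty. Then $f(\pi',\mu_j)>v_j$, and $D_j(\pi')$ is the set of beliefs at which $\pi'$ is persuasive, which includes $\mu_N$. By hypothesis $f(\pi',\mu_1)\ge v_1$, so $D_1^0(\pi')\supseteq D_j(\pi')$. Type 1 is therefore never excluded. ∎

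**Lemma A.5.** *For every $\pi\in\Pi^\circ$,*

$$
x(\pi)<p\,[1+C_g(1+\ln r)],\qquad y(\pi)\le q\,[1-C_b(1/r-1+\ln r)].
$$

*In particular, for given $C_g,C_b>0$, there is $\underline r>0$ such that both payoffs are negative whenever $r\le\underline r$.*

*Proof.* We have

$$
x(\pi)=p+C_g[p\ln r+(1-p)\ln u],\qquad y(\pi)=q-C_b[q\ln r+(1-q)\ln u]. \tag{A.3}
$$

Since $1-1/u\le\ln u\le u-1$, we get $(1-p)\ln u\le p-q<p$ and $(1-q)\ln u\ge p-q=q(1/r-1)$. ∎

### A.2. Proofs of Lemmas 1–4

*Proof of Lemma 1.* Suppose that such a $\pi'$ exists. The gain $f(\pi',\mu)-f(\pi,\mu)$ is affine in $\mu$, zero at $\nu$, and positive at $1$. It is thus positive for type $h$ and negative for all lower types.

Each lower type can obtain $f(\pi,\mu_\theta)$ by choosing $\pi$. So $\pi'$ gives her strictly less than her equilibrium payoff at every belief. In contrast, type $h$ strictly gains at every belief of at least $\mu_h$. It follows that $\beta(\pi')\ge\mu_h$, by D1 if $\pi'$ is off the path and by Bayes' rule otherwise. Type $h$ then prefers $\pi'$ to $\pi$, a contradiction. ∎

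*Proof of Lemma 2.* The Jacobian of $(x,y)$ with respect to $(p,q)$ is

$$
\begin{pmatrix}1-C_gL& C_g(1-t)/r\\ -C_bu(1-t)&1+C_bL\end{pmatrix}.
$$

All experiments near $\pi$ have $r'<\mathbf Q(\mu_h)$. If the matrix were invertible, one of them would have payoffs $(x(\pi),y(\pi))+\epsilon(1-\nu,-\nu)$ for a small $\epsilon>0$. This contradicts Lemma 1. The determinant therefore vanishes, that is,

$$
(L-1/C_g)(L+1/C_b)=(1-t)^2/t .
$$

Hence $w=(L-1/C_g)/(1-t)$ is positive and satisfies (1). ∎

*Proof of Lemma 3.* Apply (A.3) to $\pi'$ and substitute (1):

$$
\begin{aligned}
x(\pi')/C_g&=\ln u+p'\delta+(1-p')d-p'w(1-t),\\
y(\pi')/C_b&=-\ln u-q'\delta-(1-q')d+q'(1-t)/s .
\end{aligned}
$$

At $\pi'=\pi$ these give (2), because $p(1-t)=(u-1)/u$ and $q(1-t)/t=u-1$.

Every experiment in $\Pi^\circ$ satisfies $pr+(1-p)u=1$ and $q/r+(1-q)/u=1$. Comparing these identities at $\pi$ and $\pi'$ yields

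$$
\begin{aligned}
(p'-p)(1-t)&=p't(e^\delta-1)+(1-p')(e^d-1),\\
(q'-q)(1-t)&=q'(1-e^{-\delta})+(1-q')t(1-e^{-d}).
\end{aligned}
$$

Using $q'=p're^\delta$, $1-q'=(1-p')ue^d$ and $r/s=u/w$, we obtain

$$
\begin{aligned}
\frac{x(\pi')-x(\pi)}{C_g}&=p'\big[\delta-s(e^\delta-1)\big]-(1-p')\big[w(e^d-1)-d\big],\\
\frac{y(\pi')-y(\pi)}{C_b}&=\frac uw\Big(p'\big[e^\delta-1-s\delta e^\delta\big]-(1-p')\big[wde^d-e^d+1\big]\Big).
\end{aligned}
$$

Since $p'-q'=p'(1-re^\delta)=(1-p')(ue^d-1)$, this is (3). ∎

*Proof of Lemma 4.* If $w\ge u$, both payoffs in (2) are negative, which is impossible in equilibrium. So $w<u$ and $s<r$. Lemma A.2 then applies and gives

$$
X(\delta)\ge\delta,\qquad 0<Y(\delta)\le e^{X(\delta)}-1 . \tag{A.4}
$$

We first prove (4). Fix $\delta$. Since $V(0)=0$ and $V(d)\to\infty$, there is a largest $d_1>0$ with $V(d_1)=Y(\delta)$. Suppose that $U(d_1)<X(\delta)$. By (3), the gain $f(\pi',\nu)-f(\pi,\nu)$ is positive at $(\delta,d_1)$. It is negative for large $d$, because $U$ is bounded. It therefore vanishes at some $d_2>d_1$. There $y(\pi')<y(\pi)$, and so $x(\pi')>x(\pi)$. This contradicts Lemma 1, so (4) holds at $d_1$.

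Now suppose that $1\le w<u$. By (A.2), $V$ is positive and increasing on $d>0$. As $\delta\downarrow0$ we have $Y(\delta)\to0$, so the values of $d$ in (4) tend to zero. By (4) and (A.4), they satisfy $V(d)\le e^{U(d)}-1$. Along these values, therefore, $\limsup\,(V-U)/U^2\le1/2$. However,

$$
\frac{V-U}{U^2}=(ue^d-1)\,\frac{w(de^d-e^d+1)-(e^d-1-d)}{[w(e^d-1)-d]^2}.
$$

If $w>1$, this tends to $(u-1)/(2(w-1))>1/2$. If $w=1$, the fraction has numerator asymptotic to $d^3/6$ and denominator asymptotic to $d^4/4$, so it diverges. Both cases are contradictions. Hence $w<1$, and both payoffs in (2) are positive. ∎

### A.3. The value of $\kappa^\star$

At $d=3$, we have $m<0.1572$ and $M<3.1572$. Thus $(0.249+m)M<1.2825<e^{0.249}$, and $\kappa^\star>0.249$.

Suppose that $(0,\delta)$ is admissible for some $\delta\ge1/4$. The function $(\delta+m)e^{-\delta}$ increases in $\delta$ while $\delta+m<1$, so $(0,1/4)$ is admissible with the same $d$. Put $E=e^{1/4}$ and $w=m+1/4\in(1/4,1)$. Then $1<M<E/w$, and hence $J(w-1/4)=J(M)<J(E/w)$. This says that

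$$
\psi(w):=\frac Ew-w+\ln\big(w(w-\tfrac14)\big)>0 .
$$

We show that $\psi<0$ on $(1/4,1]$. We have

$$
\psi'(w)=\frac{P(w)}{w^2(w-\frac14)},\qquad P(w)=-w^3+\tfrac94w^2-\big(E+\tfrac14\big)w+\tfrac E4 .
$$

Direct evaluation gives $P(0.41)>0$, $-0.0005<P(0.42)<0$ and $P(1)>0$. The cubic therefore has one root $w_1$ in $(0.41,0.42)$, one in $(0.42,1)$, and one above $1$. So $\psi$ is maximized at $w_1$ or at $1$.

We have $\psi(1)<-0.003$ and $\psi(0.42)<-0.0022$. On $[0.41,0.42]$, $P$ is decreasing, so $\psi'>-0.02$ there. Hence $\psi(w_1)<-0.002$. This contradiction proves that $\kappa^\star\le1/4$. ∎

### A.4. Proofs of Proposition 5 and Corollary 6

*Proof of Proposition 5.* All three bounds are positive, so we may assume that type $\theta$ conceals at $\pi$. Call $\delta>0$ *available* if $re^\delta\le\mathbf Q(\mu_\theta)$. Since $r\le\mathbf Q(\beta)$, the largest available $\delta$ is at least $\kappa_\theta$.

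Fix an available $\delta$, and write $X=X(\delta)$, $Y=Y(\delta)$ and $z=re^\delta$. By (4) and (A.2), the point $(X,Y)/\lambda(d)$ lies in the closure of $\mathcal R_w$. Since $u\lambda(d)<1$, Lemma A.3 gives

$$
(uX,uY)\in\mathcal R_w . \tag{A.5}
$$

*Part (i).* By (A.4), $uY\le u(e^X-1)\le e^{uX}-1$. Thus $(uX,e^{uX}-1)\in\mathcal R_w$, which means that $(0,uX)$ is admissible. Therefore

$$
u\delta\le uX<\kappa^\star . \tag{A.6}
$$

Taking the largest available $\delta$ proves (i).

*Part (iii).* The pair $(X,Y)$ equals $(X_{k,z},Y_{k,z})$ with $k=wz/u<wz$. By Lemma A.2, the number $c=X_{wz,z}/(uX)$ lies in $(0,1)$, and $Y_{wz,z}\ge cuY$. By (A.5) and Lemma A.3, $(X_{wz,z},Y_{wz,z})\in\mathcal R_w$. Hence

$$
(re^\delta,\delta)\ \text{ is admissible for every available }\delta . \tag{A.7}
$$

Taking the largest available $\delta$ proves (iii).

*Part (ii).* We show that $\delta=\frac13\ln(1/r)$ is not available. Suppose that it is. Then $z=e^{-2\delta}$, and $\delta<1/4$ by (A.6). By (A.7), the inequalities (A.1) hold for some $w\in(0,1)$ and some $d>0$. Put

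$$
c_0=\frac{1-ze^{-\delta}}{1-z},\qquad c_1=\frac{\delta}{1-z}-\frac12,\qquad c_2=\frac12-\frac{z\delta}{1-z}.
$$

All three are positive, since $1-e^{-2\delta}<2\delta<e^{2\delta}-1$. By (A.1) and Lemma A.1,

$$
(c_0w-c_1)\Big(\frac{c_0e^\delta}{w}+c_2\Big)>\big(m+\tfrac12\big)\big(M+\tfrac12\big)>\frac94 . \tag{A.8}
$$

The left side is a constant plus $c_0c_2w-c_0c_1e^\delta/w$, so it increases in $w$. At $w=1$ it equals $(\frac32-\xi)(\frac32+\zeta)$, where

$$
\xi=\delta+\frac{z(\delta-1+e^{-\delta})}{1-z}\ge\delta,\qquad \zeta=\delta+\frac{e^\delta-1-\delta}{1-z}\ge\frac54\,\delta .
$$

For $\delta\le1/4$, we have $e^\delta-1-\delta\le0.55\,\delta^2$ and $\sinh\delta-\delta\le0.17\,\delta^3$. Both power series have nonnegative coefficients, so it suffices to check these bounds at $1/4$. Consequently,

$$
\zeta-\xi=e^\delta-1-\delta+\frac{2(\sinh\delta-\delta)}{e^{2\delta}-1}\le0.72\,\delta^2 .
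$$

It follows that

$$
\big(\tfrac32-\xi\big)\big(\tfrac32+\zeta\big)=\tfrac94+\tfrac32(\zeta-\xi)-\xi\zeta\le\tfrac94+1.08\,\delta^2-1.25\,\delta^2<\tfrac94,
$$

which contradicts (A.8).

Thus $\mathbf Q(\mu_\theta)<r^{2/3}\le\mathbf Q(\beta)^{2/3}$. Dividing by $\mathbf Q(\beta)$ and taking logarithms gives (ii). ∎

*Proof of Corollary 6.* Part (i) gives $\kappa_\theta<\kappa^\star\le1/4$. Probability, as a function of log odds, has slope at most $1/4$, which proves the first claim. The second follows from Section 2.3. The third holds because $9/7>e^{1/4}$. ∎

### A.5. Proofs of Proposition 7 and Corollary 8

*Proof of Proposition 7.* Let $z=\mathbf Q(\mu^+)$. By (6), there is an admissible pair $(z,\delta_1)$ with $r:=ze^{-\delta_1}<\mathbf Q(\mu_0)$. Take $w\in(0,1)$ from Lemma A.3. For $u\ge1$, write $X^u$ and $Y^u$ for the functions $X$ and $Y$ with $s=wr/u$. The choice of $w$ means that $(X^1(\delta_1),Y^1(\delta_1))\in\mathcal R_w$.

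*Step 1: the curve $(X^1,Y^1)$ stays in $\mathcal R_w$ on $[0,\delta_1]$.* Let $\rho=re^\delta$ and

$$
\alpha=w-X^1(\delta)=\frac{w(1-r)-\delta}{1-\rho},\qquad \gamma=\frac{1+Y^1(\delta)}{w}=\frac{e^\delta\,[(1-r)/w-r\delta]}{1-\rho}.
$$

Since $\alpha$ is positive at $\delta_1$, it is positive on the whole interval. Also $\alpha<1<\gamma$, because $X^1,Y^1\ge0$.

Membership in $\mathcal R_w$ means that $m(d)<\alpha$ and $M(d)<\gamma$ for some $d$. By Lemma A.1, this is equivalent to $\Psi:=J(\gamma)-J(\alpha)>0$. Differentiation in $\delta$ gives $(1-\rho)\alpha'=\rho\alpha-1$ and $(1-\rho)\gamma'=\gamma-\rho$. Hence

$$
(1-\rho)\Psi'=(\alpha\gamma-1)\Big(\frac1\alpha-\frac\rho\gamma\Big).
$$

At a zero of $\Psi$, we have $(\alpha,\gamma)=(m(d),M(d))$ for some $d$. There $\alpha\gamma<1$, so $\Psi'<0$. But $\Psi(\delta_1)>0$, so the largest zero in $[0,\delta_1]$ would have $\Psi'\ge0$. Thus $\Psi$ is positive throughout.

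*Step 2: the experiment and the prices.* Let $d_0$ solve $m(d_0)=w$. The curve in Step 1 is compact, and $\mathcal R_w$ is open. As $u\downarrow1$, $(X^u,Y^u)$ converges uniformly to that curve, and $\lambda(d)\to1$ uniformly on $d\ge d_0$. We can therefore fix $u>1$ such that

$$
\frac{(X^u(\delta),Y^u(\delta))}{\lambda(d)}\in\mathcal R_w\qquad\text{for all }\delta\in[0,\delta_1]\text{ and }d\ge d_0 . \tag{A.9}
$$

Let $\pi$ have likelihood ratios $(r,u)$, and define the prices by (1). They are positive because $w<1$ and $1-t<L<(1-t)/t$. By (2), $x(\pi)$ and $y(\pi)$ are positive. We now drop the superscript $u$.

*Step 3: no $\pi'\in\Pi^\circ$ with $r'\le z$ has $x(\pi')>x(\pi)$ and $y(\pi')<y(\pi)$.* Such a deviation would have $\delta\le\delta_1$, $X(\delta)>U(d)$ and $Y(\delta)<V(d)$. We first show that $\delta>0$ and $d>d_0$.

For $c\in(0,1)$, let $\phi_c(v)=e^v-1-v-c(ve^v-e^v+1)$. Then $\phi_c(0)=0$ and $\phi_c'(v)=e^v-1-cve^v$. This derivative is negative for $v<0$, and positive for $v>0$ with $ce^v<1$. So $\phi_c(v)\ge0$ whenever $ce^v<1$. Since $se^\delta<1$,

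$$
-\frac{\phi_w(d)}{ue^d-1}=V(d)-U(d)>Y(\delta)-X(\delta)=\frac{\phi_s(\delta)}{1-re^\delta}\ge0 .
$$

Thus $\phi_w(d)<0$, which forces $d>0$. By (A.2), the inequality $V>U$ reads $w(M-1)>1-m$. Since $mM<1$, we have $1-m>m(M-1)$, and hence $w>m(d)$. So $d>d_0$ and $X(\delta)>U(d)>0$. This forces $\delta>0$, because $\delta-s(e^\delta-1)\le(1-s)\delta$.

Now (A.9) provides $d^*>0$ with

$$
w-m(d)<\frac{X(\delta)}{\lambda(d)}<w-m(d^*),\qquad wM(d^*)-1<\frac{Y(\delta)}{\lambda(d)}<wM(d)-1 .
$$

The first chain gives $d^*>d$ and the second gives $d^*<d$, a contradiction.

*Step 4: the equilibrium.* Take $\underline r$ from Lemma A.5, and choose $\mu^-\in(0,\mu_0)$ with $\mathbf Q(\mu^-)\le\underline r$. Let all types choose $\pi$, and let the receiver attribute every deviation to type 1.

The experiment $\pi$ is persuasive at $\mu_0$ and gives every type a positive payoff. By Lemma A.5, no deviation gives a positive payoff at belief $\mu_1$. So this is an equilibrium.

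Suppose that a deviation persuasive at $\mu_N$ lowered $f$ for type 1 and raised it for a higher type. Since $f$ is affine in $\mu$, the deviation would raise $x$ and lower $y$, contrary to Step 3. By Lemma A.4, the equilibrium satisfies D1. ∎

*Proof of Corollary 8.* Proposition 5 gives both upper bounds. If $(z,\delta)$ is admissible and $z>0$, Proposition 7 gives a D1 pooling equilibrium with $\mathbf Q(\mu_N)=z$ and $\kappa_N=\delta$.

If $(0,\delta)$ is admissible, then so is $(z,\delta)$ for small $z>0$. This proves the first equality.

For the second, fix $v\in(0,1/2)$ and put $\delta=v(1-z)$. Divide the two inequalities in (5) by $1-z$ and $(1-z)^2$, respectively. As $z\uparrow1$, they become

$$
v+m<1+v,\qquad (v+m)(v+M)<(1+v)^2 .
$$

The first always holds. The second holds for small $d$, because Lemma A.1 gives

$$
(v+m)(v+M)-(1+v)^2=(2v-1)\,d^2/12+o(d^2).
$$

Hence $(z,v(1-z))$ is admissible for $z$ near $1$. The ratio in the corollary equals $\delta/(\delta+\ln(1/z))$, which tends to $v/(1+v)$. Letting $v\uparrow1/2$ completes the proof. ∎

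### A.6. Proof of Proposition 9

Choose $z<\min\{\varepsilon,1/e\}$ so small that $C_g:=1/(\ln(1/z)-1)$ satisfies $2\,O(\bar\beta)\,C_g<\varepsilon/4$. By Lemma A.5,

$$
x(\pi)<0\quad\text{for every }\pi\in\Pi^\circ\text{ with }r\le z . \tag{A.10}
$$

Let $p_0=1-\varepsilon/2$. Choose $C_b>0$ so that $C_b\,\mathrm{KL}(\rho p_0\|p_0)/\rho<\varepsilon/4$ for all $\rho\in[z/2,z]$. Let $\mathbf Q(\mu_2)=z$, and choose $\mu_1<\mu_2$ with $\mathbf Q(\mu_1)\le\underline r$. Give type 1 a probability below $\varepsilon$, small enough that $\mathbf Q(\mu_0)\ge z/2$.

*The benchmarks.* Let $\mu\in\{\mu_0,\mu_2\}$ and $\rho=\mathbf Q(\mu)$. Under symmetric information, the payoff from a persuasive experiment is proportional to

$$
\frac{f(\pi,\mu)}{(1-\mu)\rho}=O(\bar\beta)\,x(\pi)+\frac{y(\pi)}{\rho}.
$$

At $(p_0,\rho p_0)$, (A.3) gives $x\ge p_0(1+C_g\ln\rho)\ge-2C_g$. The displayed expression therefore exceeds $1-\varepsilon$ there. By (A.10), it is at most $q/\rho\le p$ at every persuasive experiment. So the optimum has $p>1-\varepsilon$ and $q\le z<\varepsilon$.

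*Uniqueness.* Suppose that type 1 chooses an informative experiment in a D1 equilibrium. If she does so alone, her payoff is negative by Lemma A.5. If type 2 joins her, then type 2 conceals, and Lemma 4 contradicts (A.10). So type 1 does not experiment, and she earns zero.

Suppose that type 2 chooses an informative $\pi$. Then $r\le z$ and $f(\pi,\mu_2)\ge0$. By (A.10), $x(\pi)<0<y(\pi)$. Hence $f(\pi,\mu_1)>f(\pi,\mu_2)\ge0$, and type 1 would imitate her.

*Existence.* Let neither type experiment, and attribute all deviations to type 1. No deviation is profitable, by Lemma A.5. As just shown, $f(\pi',\mu_2)>0$ implies $f(\pi',\mu_1)>0$ when $r'\le z$. Lemma A.4 gives D1. ∎

### A.7. Proof of Proposition 10

In both parts, the receiver attributes every deviation to type 1.

*Part (i).* Here $y(\pi)=q$. Maximizing $x$ over $p$ gives the Gibbs variational bound

$$
x(\pi)\le C_g\ln\big(1-q+qe^{1/C_g}\big),
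$$

with equality when $u/r=e^{1/C_g}$. For small $C_g$, let $\pi$ have $r=\mathbf Q(\mu_0)$ and $u=re^{1/C_g}>1$. Both of its state-contingent payoffs are positive.

The bound increases in $q$, so every experiment that lowers $y$ also lowers $x$. Lemma A.4 therefore applies, as in Step 4 above. As $C_g\to0$, we have $q\to\mathbf Q(\mu_0)>\mathbf Q(\mu_1)$. For small $C_g$, a deviation persuasive at $\mu_1$ thus has $q'<q$, and it lowers both payoffs. So pooling on $\pi$ is a D1 equilibrium.

*Part (ii).* We use the supporting-line argument familiar from concavification, applied to a weighted difference of the two types' payoffs.

Let $o_i=O(\mu_i)$ for $i=0,1,2$. Write $\ell_g=1/r$ and $\ell_b=1/u$, and let $\Gamma(v)=v\ln v-(1+v)\ln(1+v)$. Under the Shannon cost, for $\pi\in\Pi^\circ$,

$$
(1+o_i)f(\pi,\mu_i)=o_ip+q-C\big[q\,\Gamma(o_i\ell_g)+(1-q)\,\Gamma(o_i\ell_b)-\Gamma(o_i)\big]. \tag{A.11}
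$$

*The experiment.* Fix $\ell_g=1/\mathbf Q(\mu_0)$. For $\ell_b\in(0,1)$, define

$$
R_i=1+C\ln\frac{1+o_i\ell_g}{1+o_i\ell_b},\qquad \eta=\frac{R_2}{R_1}>1 .
$$

These quantities tend to $1$ as $C\to0$, uniformly in $\ell_b$. Meanwhile $CL=C\ln(\ell_g/\ell_b)$ ranges over $(C\ln\ell_g,\infty)$. For small $C$, the intermediate value theorem therefore gives $\ell_b\in(0,1)$ with

$$
CL\,(o_2-\eta o_1)=R_2\,(o_2-o_1). \tag{A.12}
$$

Let $\pi$ be the resulting experiment. As $C\to0$, we have $CL\to1$, so $\ell_b\to0$ and $\pi\to(1,\mathbf Q(\mu_0))$.

*Supporting lines.* Let $\chi(\ell)=C[\Gamma(o_2\ell)-\eta\,\Gamma(o_1\ell)]$, and let $T_g$ and $T_b$ be its tangent lines at $\ell_g$ and $\ell_b$. We have $\Gamma'(v)=\ln\frac v{1+v}$ and $v\Gamma'(v)-\Gamma(v)=\ln(1+v)$. The definition of $\eta$ determines the difference of the intercepts, and (A.12) determines the difference of the slopes:

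$$
T_g(\ell)-T_b(\ell)=(o_2-\eta o_1)\,\ell-(\eta-1). \tag{A.13}
$$

The sign of $\chi''(\ell)$ is that of $(o_2-\eta o_1)-(\eta-1)o_1o_2\ell$. For small $C$, the slope $\chi'$ thus increases up to a point beyond $\ell_g$, and then decreases to its limit $0$. Moreover,

$$
\chi'(\ell_g)=-C\Big[o_2\ln\Big(1+\frac1{o_2\ell_g}\Big)-\eta\,o_1\ln\Big(1+\frac1{o_1\ell_g}\Big)\Big]<0
$$

for small $C$, because $v\ln(1+1/(v\ell_g))$ is strictly increasing in $v$. At each of $\ell_b$ and $\ell_g$, therefore, the slope is smaller everywhere to the left and larger everywhere to the right. Hence $\chi\ge T_g$ and $\chi\ge T_b$ on $(0,\infty)$.

For any $\pi'\in\Pi^\circ$, (A.13) and the identity $q'\ell_g'+(1-q')\ell_b'=1$ now give

$$
q'\chi(\ell_g')+(1-q')\chi(\ell_b')\ge T_b(1)+(o_2-\eta o_1)p'-(\eta-1)q',
$$

with equality at $\pi$. By (A.11), $\pi$ maximizes

$$
(1+o_2)f(\cdot,\mu_2)-\eta\,(1+o_1)f(\cdot,\mu_1)
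$$

on $\Pi^\circ$, and by continuity on all experiments. So any experiment that raises $f$ for type 2 also raises it for type 1.

*The equilibrium.* The cost is at most $C\ln2$. As $C\to0$, the payoff of type $i$ from $\pi$ thus tends to $\mu_i+(1-\mu_i)\mathbf Q(\mu_0)>0$. A deviation persuasive at $\mu_1$ gives type 1 at most $\mu_1+(1-\mu_1)\mathbf Q(\mu_1)$. For small $C$ she does not gain from it, and therefore neither does type 2. Pooling on $\pi$ is an equilibrium, and it satisfies D1 by Lemma A.4.

*The benchmark.* The payoff $f(\cdot,\mu_0)$ increases in $q$, so $\pi^{si}(\mu_0)$ lies on the ray $q=\mathbf Q(\mu_0)p$, as does $\pi$. The payoff is concave along this ray, because mutual information is convex in the experiment. By (A.11), its derivative in $p$ along the ray, at $\pi$, is

$$
\mu_0\big(R_0/\bar\beta-CL\big).
$$

This is positive for small $C$. Thus $\pi^{si}(\mu_0)$ has the same ratio $q/p$ as $\pi$ and a larger $p$, so it is strictly Blackwell more informative. ∎
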